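\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Error Tail Exponents for Enclosing and Tracking via Relative Localization under Gaussian Noise and Random Occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how unlikely large errors can be made when unmanned aerial vehicles (UAVs) circle a maneuvering target using odometry, mutual ranges and intermittent sightings. The vehicles are planar double integrators with bounded inputs, Gaussian process and sensor noise, and no speed limit. The UAVs have a connected graph, a common clock and orientation, and assigned slots. Their input bound exceeds that of the target plus the centripetal demand. The whole team may lose the target for random periods whose lengths have an exponential tail of rate $\gamma$. We construct a distributed scheme under which, from any initial state and after a transient, the probability of a position error above $r$ is at most $Ce^{-c\sqrt r}$ for every $c$ below an explicit constant $c^*$. Conversely, suppose that the process noise is isotropic and no larger for the UAVs than for the target, and that total occlusions are exogenous with tail rate $\gamma$. Then no controller, even a centralized one, guarantees an exponent above $c^*$ against all targets. In this setting occlusion lowers $c^*$ exactly when $\gamma$ is below an explicit threshold. The same scheme has ultimate error moments that scale with the noise level and the target's acceleration, and it converges in finite time when both vanish.
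\end{abstract}

\section{INTRODUCTION}

In circular enclosing, a team of UAVs must stay evenly spaced on a rotating circle centered at a moving target. Without external positioning, the relative positions have to be recovered from onboard sensors. Range and odometry suffice between neighbors whose relative motion is rich enough \cite{nguyen}, and the rotation of the pattern can supply this motion \cite{liu23}.

Our starting point is the framework of Liu, Zhang, Zhang and Hu \cite{liu24}, which combines recursive least squares, a distributed Kalman filter and a saturated consensus law. Their Theorem~2 states that the tracking error tends to zero for a constant-velocity target without noise. Their Theorem~3 states an ultimate bound $(\eta+TU_0)/(1-\sigma_{\max})$ when the target's input is bounded by $U_0$. Here $\eta$ is a postulated bound on the estimation error, and the process noise does not enter the error recursion. Both theorems assume a circulant graph and uninterrupted information on the target. A recent extension to surface vehicles \cite{liu26} analyzes excitation and observability on a complete graph, with some vehicle always seeing the target. Error bounds for encirclement from noisy ranges are studied in \cite{fliu}.

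Gaussian noise rules out any deterministic error bound, so the natural question is how fast the probability of a large error can decay. For linear plants with bounded state feedback, bounded variance is studied in \cite{stoorvogel,ramponi}. For estimation alone, randomly missing observations are known to produce a critical rate \cite{sinopoli}. To our knowledge, the decay rate has not been determined for the enclosing problem, where saturation, nonlinear measurements, an unknown target input and occlusion act together.

We keep the dynamics and sensors of \cite{liu24}, and replace the estimators and the controller. Under Assumptions~\ref{as:graph}--\ref{as:margin} (a connected graph, Gaussian noise, exponentially short outages and an acceleration margin), the contributions are the following.
\begin{enumerate}
\item The position and velocity errors of the complete closed loop have tails at most $Ce^{-c\sqrt r}$ and $Ce^{-\lambda r}$ for all $c<c^*$ and $\lambda<\lambda^*$ (Theorem~\ref{th:tail}). The exponents are explicit and do not depend on the graph, the team size or the sensor noise. Neither excitation nor a bound on the estimation error is assumed.
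\item The ultimate error is linear in the actual noise level and target acceleration, in every moment norm. If both vanish, the error is zero after finitely many steps (Theorem~\ref{th:small}). This removes $\eta$ from \cite[Theorem~3]{liu24} and strengthens the conclusion of \cite[Theorem~2]{liu24}.
\item For isotropic process noise dominated by that of the target, and exogenous total occlusions of the assumed rate, no controller improves either exponent (Theorem~\ref{th:conv}). This gives an exact threshold for the effect of occlusion (Corollary~\ref{cor}).
\end{enumerate}

Several tools are borrowed. The regression for relative positions is that of \cite{nguyen}. Feeding position errors through a bounded velocity command goes back to nested saturations \cite{teel}. Exponential drift conditions follow Hajek \cite{hajek}, and truncation of heavy-tailed sums is classical \cite{nagaev}. The integral form of $c^*$ is the one found by Duffy and Meyn \cite{duffy} for the area under a random-walk excursion. The new steps are to identify the integrand for this partially observed control problem, to realize it by a distributed scheme, and to prove the converse.

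Section~\ref{s:pre} states the model. Sections~\ref{s:est}, \ref{s:pat} and \ref{s:ctl} present the estimators, the maneuvers and the controller. Section~\ref{s:ana} proves the theorems, Section~\ref{s:ex} gives examples, and Section~\ref{s:con} concludes.

\section{PRELIMINARIES}\label{s:pre}

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm and $x^+=\max(x,0)$. The projection onto the centered closed ball of radius $R$ is $\pi_R$; it is $1$-Lipschitz. For a random vector, $|X|_\alpha=(\E\|X\|^\alpha)^{1/\alpha}$.

\subsection{Interaction Graph}

The UAVs are labeled $1,\dots,n$ with $n\ge2$, and the target is labeled $0$.

\begin{assumption}\label{as:graph}
The ranging and communication graph of the UAVs is fixed, undirected and connected. A message crosses one edge per step. Each UAV knows $n$, its label and the step counter, and the local frames have a common orientation.
\end{assumption}

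\subsection{System Dynamics and Measurements}

Starting from an arbitrary deterministic state, the vehicles move in $\mathbb R^2$ according to
\begin{equation}\label{eq:dyn}
p_{i,k+1}=p_{i,k}+Tv_{i,k},\qquad v_{i,k+1}=v_{i,k}+T(u_{i,k}+\omega_{i,k}),
\end{equation}
with $\|u_{0,k}\|\le U_0$ and $\|u_{i,k}\|\le U$ for $i\ge1$. Let $p_{ij,k}=p_{i,k}-p_{j,k}$. UAV $i$ measures
\begin{equation}\label{eq:meas}
\delta_{i,k}=p_{i,k}-p_{i,k-1}+o^1_{i,k},\qquad
d_{ij,k}=\|p_{ij,k}\|+o^2_{ij,k},\qquad
q_{i0,k}=p_{i0,k}+o^3_{i,k}.
\end{equation}
Ranges are measured to neighbors. The sighting $q_{i0,k}$ exists only if $i$ belongs to a visibility set $\mathcal S_k$, which may be empty. A measurement taken at step $k$ can be used from step $k+1$.

Let $(\F_k)$ be a filtration such that the states and inputs at step $k$ are $\F_k$-measurable, while $\mathcal S_k$ and the noise at step $k$ are $\F_{k+1}$-measurable. The target may therefore react to the entire past.

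\begin{assumption}\label{as:noise}
The noise terms at step $k$ are centered Gaussian with time-invariant covariances, and are independent of each other and of $\F_k$. For constants $s_0>0$ and $s_1,s_2\ge0$, we have $T\,\mathrm{Cov}(\omega_{0,k})\le s_0I$ and $T\,\mathrm{Cov}(\omega_{i,k})\le s_1I$ for $i\ge1$, and all sensor covariances are at most $s_2I$.
\end{assumption}

Fix an integer $\tau\ge1$. A UAV \emph{reports} at step $l$ if it sees the target at that step and its previous sighting was at most $\tau$ steps earlier. Let $\mathcal W$ be the $\sigma$-field generated by all noise terms.

\begin{assumption}\label{as:occ}
There are $\gamma,C_s>0$ such that, for all $k,t\ge0$,
\[
\Pb(\text{no UAV reports at steps }k,\dots,k+t-1\mid \F_k\vee\mathcal W)\le C_se^{-\gamma Tt}.
\]
\end{assumption}

Section~\ref{s:ex} verifies this for uninterrupted visibility and for two random models.

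\subsection{Control Objective}

We use the equilibrium pattern of \cite{liu24}, with slots assigned by label. For $\rho>0$ and $0<\Delta\theta<\pi$, let
\[
p^*_{i,k}=\rho\begin{bmatrix}\cos(2\pi i/n+k\Delta\theta)\\ \sin(2\pi i/n+k\Delta\theta)\end{bmatrix},
\qquad v^*_{i,k}=\frac{p^*_{i,k+1}-p^*_{i,k}}{T}.
\]
Its acceleration has norm $U_c=4\rho T^{-2}\sin^2(\Delta\theta/2)$.

\begin{assumption}\label{as:margin}
$a\triangleq(U-U_0-U_c)/2>0$.
\end{assumption}

The errors are
\[
e_{i,k}=p_{i0,k}-p^*_{i,k},\qquad E_{p,k}=\max_i\|e_{i,k}\|,\qquad E_{v,k}=\max_i\|v_{i,k}-v_{0,k}-v^*_{i,k}\|.
\]
Since $\sum_ip^*_{i,k}=0$, the centroid error of \cite{liu24} has norm at most $E_{p,k}+E_{v,k}$.

For $U_0<U'\le U$ and $\lambda\ge0$, define
\begin{equation}\label{eq:Psi}
\Psi_{U'}(\lambda)=U_0\lambda+\frac{s_0}{2}\lambda^2-\min\Big\{\gamma,\ U'\lambda-\frac{s_1}{2}\lambda^2\Big\}.
\end{equation}
This function is convex, vanishes at $0$ with negative slope, and tends to infinity. Write $\Psi=\Psi_U$, let $\lambda^*$ be its unique positive zero, and put
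\begin{equation}\label{eq:cstar}
c^*=2\Big(-\int_0^{\lambda^*}\Psi(\lambda)\,d\lambda\Big)^{1/2}.
\end{equation}

\begin{remark}
In the notation of \cite{liu24}, $U=U_{trac}+U_c$, so Assumption~\ref{as:margin} reads $U_0<U_{trac}$. Some margin is needed, since a target with $U_0>U$ escapes. The speed limits mentioned in \cite{liu24} are not imposed, because \eqref{eq:dyn} cannot obey them under Gaussian noise.
\end{remark}

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on the data above and on the parameters fixed in the statement at hand. It never depends on time, the initial state, the target's strategy or the actual covariances.

\section{STATE ESTIMATION}\label{s:est}

Positions are estimated once per epoch, and velocities at every step.

\subsection{Relative Localization Between UAVs}

Fix an integer $L\ge n$ and let $t_m=10Lm$. Epoch $m$ is $I_m=\{t_m,\dots,t_{m+1}-1\}$, and it consists of five phases of $2L$ steps. Write $t=t_m$. For each neighbor $j$ and each $l\in\{1,2,4L,6L\}$, UAV $i$ computes
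\[
\Delta_l=\sum_{h=1}^l(\delta_{i,t+h}-\delta_{j,t+h}),\qquad
y_l=\tfrac12\big(d_{ij,t+l}^2-d_{ij,t}^2-\|\Delta_l\|^2\big).
\]
Without noise, $y_l=\Delta_l^\top p_{ij,t}$. Let $\Phi$ be the $4\times2$ matrix with rows $\Delta_l^\top$, and let $\Phi^\dagger$ be its pseudoinverse. The estimate of $p_{ij,t}$ is
\[
\hat p_{ij}=\pi_{|d_{ij,t}|}(\Phi^\dagger y).
\]

A UAV $j$ that sees the target in phase 1, first at step $l$, sets $\hat e_j=q_{j0,l}-p^*_{j,l}$ and broadcasts it. Any other UAV $i$ selects the first neighbor $j$ from which it receives a value. Once $\hat p_{ij}$ is available, it broadcasts
\begin{equation}\label{eq:relay}
\hat e_i=\hat e_j+\hat p_{ij}-(p^*_{i,t}-p^*_{j,t}).
\end{equation}
Each chain has at most $n-1$ edges, so the relay ends by step $t+6L+n+1\le t+8L$. A UAV that has no value by then sets $\hat e_i=0$. We put $\chi_m=1$ if nobody sees the target in phase 1, and $\chi_m=0$ otherwise.

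\subsection{Cooperative Target Motion Estimation}

UAV $i$ estimates its own velocity by $\hat v_{i,0}=\hat v_{i,1}=0$ and
\[
\hat v_{i,k}=\delta_{i,k-1}/T+T(u_{i,k-2}+u_{i,k-1}),\qquad k\ge2.
\]
When UAV $j$ reports at step $l$, with previous sighting at $l'$, it issues the value
\begin{equation}\label{eq:report}
\frac1{(l-l')T}\Big(\sum_{h=l'+1}^l\delta_{j,h}-q_{j0,l}+q_{j0,l'}\Big)
\end{equation}
with time stamp $l$. Each UAV stores and rebroadcasts a single value $\hat v^i_{0,k}$, initially zero. It replaces this value whenever it obtains one with a strictly later stamp, taking the latest available. Such a step is a \emph{refresh}.

For $k\ge0$, let $\nu_k$ be the sum of the norms of all noise terms at step $k$, whether used or not. These variables are i.i.d.\ with Gaussian-type tails. To cover the start-up, set $\nu_{-1}=TU+\sum_i\|v_{i,0}\|$ and $\nu_k=0$ for $k<-1$. Let $\bar\nu_k=\max_{k-n-\tau\le l<k}\nu_l$.

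\begin{lemma}\label{le:vel}
Let $\|u_{0,k}\|\le\bar u\le U_0$ for all $k$. There is $C_0=C_0(n,\tau,T)$ such that:
\begin{enumerate}
\item[(i)] $\|\hat v_{i,k}-v_{i,k}\|\le C_0\bar\nu_k$ for all $k$;
\item[(ii)] after a report at step $l$, every UAV has a refresh in $(l,l+n]$;
\item[(iii)] $\|\hat v^i_{0,k}-v_{0,k}\|\le C_0(\bar u+\bar\nu_k)$ at every refresh $k$ of UAV $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge2$, the error in (i) equals $o^1_{i,k-1}/T-T(\omega_{i,k-2}+\omega_{i,k-1})$. For $k<2$, use the definition of $\nu_{-1}$. At step $l$ all stored stamps are below $l$, and by connectivity all are at least $l$ at step $l+n$. This proves (ii). It also shows that a stamp $l$ adopted at step $k$ satisfies $k-n\le l<k$. Up to sensor noise from steps $l',\dots,l$, the value \eqref{eq:report} is the average of $v_{0,l'},\dots,v_{0,l-1}$. Since $l'\ge k-n-\tau$, each of these is within $T(n+\tau)(\bar u+\bar\nu_k)$ of $v_{0,k}$. This proves (iii).
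\end{proof}

\section{FORMATION PATTERN DESIGN}\label{s:pat}

The rotation gives a sufficient baseline for localization when the noise is small. For larger noise, a probing maneuver is added, which is active only away from the desired formation.

\subsection{Maneuver Planning}

Let $b=aL^2T^2$. To move by $g$, with $\|g\|\le b$, during a phase that starts at step $t$, UAV $i$ uses the extra velocity
\[
w_{i,t+l}=\frac{\min(l,2L-l)}{L^2T}\,g,\qquad 0\le l\le2L .
\]
Its displacement is $g$ and its acceleration is at most $a$. In epoch $m$, UAV $i$ \emph{probes} if $d_{ij,t_m}>3\rho$ for some neighbor $j$. Put $\beta_i=ib/(2n)$ if it probes and $\beta_i=0$ otherwise. The displacements of the five phases are
\[
0,\qquad \beta_i[1,0]^\top,\qquad \beta_i[-1,1]^\top,\qquad \beta_i[0,-1]^\top,\qquad -\pi_b(\hat e_i).
\]
The commanded velocity relative to the target is $v^c_{i,k}=v^*_{i,k}+w_{i,k}$. It satisfies
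\begin{equation}\label{eq:cmd}
\|v^c_{i,k}\|\le\bar v\triangleq2\rho/T+aLT,\qquad \|v^c_{i,k+1}-v^c_{i,k}\|\le T(U-U_0-a).
\end{equation}

\subsection{Excitation Analysis}

Let $z_{i,k}=v_{i,k}-v_{0,k}-v^c_{i,k}$, $\bar z_k=\max_i\|z_{i,k}\|$ and $\kappa=1/(512n^2)$. Define $M_m=E_{p,t_m}$ and
\[
\zeta_m=\sum_{k\in I_m}(2T\bar z_k+\nu_k),\qquad
X_m=-\frac b2(1-\chi_m)+\frac{3b}2\one\{\zeta_m>\kappa b\}+T\sum_{k\in I_m}\bar z_k .
\]

\begin{lemma}\label{le:epoch}
Suppose $\kappa b\ge\rho$. For every realization and every $k\in I_m$,
\begin{align}
M_{m+1}&\le\max(M_m,3b)+X_m, & E_{p,k}&\le M_m+X_m+\tfrac32b,\label{eq:far}\\
M_{m+1}&\le\big(M_m-\tfrac b2(1-\chi_m)\big)^++C\zeta_m, & E_{p,k}+E_{v,k}&\le C(M_m+\zeta_m).\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Write $t,M,\zeta$ for $t_m,M_m,\zeta_m$. We have $e_{i,k+1}=e_{i,k}+T(w_{i,k}+z_{i,k})$, and the planned offset within an epoch has norm at most $b$. This gives the second part of \eqref{eq:far}, and also
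\begin{equation}\label{eq:step}
M_{m+1}\le M'+T\sum_{k\in I_m}\bar z_k,\qquad M'\triangleq\max_i\|e_{i,t}-\pi_b(\hat e_i)\|\le M+b.
\end{equation}
If $\chi_m=1$, then $M'=M$, and the first parts of \eqref{eq:far} and \eqref{eq:near} follow. In Steps 1--3, assume $\chi_m=0$ and $\zeta\le\kappa b$.

\emph{Step 1: one edge.} Let $p=p_{ij,t}$, so that $\|p\|\le2M+2\rho$. Each $\Delta_l$ is the sum of three terms: the displacement of $p_i^*-p_j^*$, of norm at most $4\rho$; a probing term; and an error of norm at most $\zeta$. The probing term is zero for $l=1,2$. It equals $(\beta_i-\beta_j)[1,0]^\top$ for $l=4L$ and $(\beta_i-\beta_j)[0,1]^\top$ for $l=6L$. Hence $\|\Delta_l\|\le b/2+4\rho+\zeta$.

We can write $d_{ij,t}=\|p\|+o$ and $d_{ij,t+l}=\|p+\Delta_l\|+o'$ with $|o|,|o'|\le\zeta$. Expanding the squares gives
\[
|y_l-\Delta_l^\top p|\le\zeta(2\|p\|+\|\Delta_l\|+\zeta)\le\zeta(4M+b).
\]
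The projection defining $\hat p_{ij}$ moves $p$ by at most $\zeta$. So if the least singular value $\sigma_{\min}(\Phi)$ is positive,
\begin{equation}\label{eq:ls}
\|\hat p_{ij}-p\|\le\zeta+2\zeta(4M+b)/\sigma_{\min}(\Phi).
\end{equation}

\emph{Step 2: $M\ge b$.} If UAV $i$ probes, then $|\beta_i-\beta_j|\ge b/(2n)$, whether or not $j$ probes. The last two rows of $\Phi$ give $\sigma_{\min}(\Phi)\ge b/(2n)-10\kappa b\ge b/(4n)$. Thus the right side of \eqref{eq:ls} is at most $32n\kappa(M+b)$. If $i$ does not probe, then $\|p\|\le3\rho+\zeta$ and $\|\hat p_{ij}\|\le\|p\|+\zeta$, so the error is at most $9\kappa b$.

The first UAV of a chain has $\|\hat e_j-e_{j,t}\|\le\zeta$. Summing along \eqref{eq:relay},
\[
\|\hat e_i-e_{i,t}\|\le32n^2\kappa(M+b)\le M/8 .
\]
Hence $\pi_b(\hat e_i)=\vartheta\hat e_i$ with $8b/(9M)\le\vartheta\le1$. Therefore $\|e_{i,t}-\vartheta\hat e_i\|\le(1-\vartheta)M+\vartheta M/8\le M-b/2$, that is, $M'\le M-b/2$.

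\emph{Step 3: $M<b$.} Three successive values of $p_i^*-p_j^*$ are distinct points of a circle, so they are not collinear. By rotation invariance, the first two rows of $\Phi$, without their error terms, have least singular value at least some $\kappa_0>0$, uniformly in the edge and the epoch. Let $\zeta^*=\min(\kappa b,\kappa_0/4)$. If $\zeta\le\zeta^*$, then $\sigma_{\min}(\Phi)\ge\kappa_0/2$, and \eqref{eq:ls} gives $\|\hat e_i-e_{i,t}\|\le C\zeta$. Since $e_{i,t}=\pi_b(e_{i,t})$, we get $M'\le C\zeta$.

\emph{Step 4: conclusion.} The first part of \eqref{eq:far} follows from Step 2, and from \eqref{eq:step} alone when $M<b$ or $\zeta>\kappa b$. The first part of \eqref{eq:near} follows from Steps 2 and 3 when $\zeta\le\zeta^*$. Otherwise it follows from \eqref{eq:step} and $b\le b\zeta/\zeta^*$. Finally, probing requires $2M+\zeta>\rho$, and $\|\pi_b(\hat e_i)\|\le M+M_{m+1}+\zeta$. So all five displacements are at most $C(M+\zeta)$, which proves the second part of \eqref{eq:near}.
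\end{proof}

\section{TARGET ENCLOSING AND TRACKING CONTROL}\label{s:ctl}

Each UAV applies
\begin{equation}\label{eq:law}
u_{i,k}=\pi_U\Big(\frac{\hat v^i_{0,k}+v^c_{i,k+1}-\hat v_{i,k}}{T}\Big).
\end{equation}
The closed loop has the form
\begin{equation}\label{eq:x}
\begin{gathered}
x_{i,k+1}=x_{i,k}-\pi_{TU}\big(x_{i,k}-\hat v^i_{0,k}+\eta_{i,k}\big)+T(\omega_{i,k}-f_{i,k}),\\
\|f_{i,k}\|\le U-U',\qquad\|\eta_{i,k}\|\le K_0+C_0\bar\nu_k,
\end{gathered}
\end{equation}
in two ways, by Lemma~\ref{le:vel}(i) and \eqref{eq:cmd}:
\begin{enumerate}
\item[(A)] $x_{i,k}=v_{i,k}$, $f_{i,k}=0$ and $\eta_{i,k}=\hat v_{i,k}-v_{i,k}-v^c_{i,k+1}$, with $U'=U$ and $K_0=\bar v$;
\item[(B)] $x_{i,k}=v_{i,k}-v^c_{i,k}$, $f_{i,k}=(v^c_{i,k+1}-v^c_{i,k})/T$ and $\eta_{i,k}=\hat v_{i,k}-v_{i,k}-Tf_{i,k}$, with $U'=U_0+a$ and $K_0=TU$.
\end{enumerate}

\begin{remark}
Position estimates enter \eqref{eq:law} only through the bounded command $v^c$. A large velocity mismatch is therefore opposed with the full input, however poor the localization is. Form (A) will give the exponents, and form (B) will give averages that do not depend on $L$.
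\end{remark}

\section{THEORETICAL ANALYSIS}\label{s:ana}

We first prove three lemmas on \eqref{eq:x}. The tail bounds, the small-disturbance bounds and the converse follow in that order. For $l\le l'$, put
\[
G_i(l,l')=\Big\|T\sum_{l\le j<l'}\omega_{i,j}\Big\|,\qquad \Gamma_i(l,l')=G_i(l,l')-TU'(l'-l).
\]

\begin{lemma}\label{le:chase}
Let $\xi\in\mathbb R^2$ and $K\ge\max\{1,TU(l'-l),\|x_{i,l'}-x_{i,l}\|\}$. Suppose that $\|x_{i,j}-x_{i,l}\|+\|\hat v^i_{0,j}-\xi\|+\|\eta_{i,j}\|\le K$ for $l\le j<l'$. Then
\[
\|x_{i,l'}-\xi\|\le\max\big\{\|x_{i,l}-\xi\|+\Gamma_i(l,l')+1,\ 4K^2\big\}.
\]
\end{lemma}

\begin{proof}
Let $d=\|x_{i,l}-\xi\|$ and $\Delta=x_{i,l'}-x_{i,l}$. If $d\le3K^2$, the left side is at most $4K^2$. Otherwise let $e=(x_{i,l}-\xi)/d$. At each step the argument of $\pi_{TU}$ is within $K$ of $de$. It is therefore saturated, and its direction is within $2K/d$ of $e$. Summing \eqref{eq:x} gives $e^\top\Delta\le\Gamma_i(l,l')+2K^2/d$. Now use $\|de+\Delta\|\le d+e^\top\Delta+\|\Delta\|^2/(2d)$ and $5K^2/(2d)\le1$.
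\end{proof}

\begin{lemma}\label{le:drift}
For either form of \eqref{eq:x} and any $\Lambda,\epsilon>0$, there are an integer $H$, a constant $B_0$ and an adapted process $Y_k\ge\max_i\|x_{i,k}-v_{0,k}\|$ such that
\begin{equation}\label{eq:drift}
\E[e^{\lambda Y_{k+H}}\mid\F_k]\le\exp\big\{\lambda\max(Y_k,B_0)+TH(\Psi_{U'}(\lambda)+\epsilon)\big\}
\end{equation}
for all $k\ge0$ and $0\le\lambda\le\Lambda$. The constants depend on $L$ only through $K_0$. For $k<H$, $\E e^{\Lambda Y_k}$ is bounded in terms of the initial state.
\end{lemma}

\begin{proof}
In this proof $H\ge n+\tau$ is large and $C$ does not depend on $H$. Let $R=4H^8$, $B_0=3R$ and $\langle x\rangle=\max(\|x\|,R)$. Define
\[
Y^i_k=\langle x_{i,k}-\hat v^i_{0,k}\rangle+\|\hat v^i_{0,k}-v_{0,k}\|,\qquad
Y_k=\max_iY^i_k+(2C_0+1)\bar\nu_k .
\]
For $k<H$, $Y_k$ is bounded by an affine function of $\nu_0+\dots+\nu_{H-1}$, which proves the last claim.

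Fix $k$, and put $k'=k+H$ and $\nu^*=\max_{k\le j<k'}\nu_j$. Note that $\bar\nu_{k'}\le\nu^*$. Fix $i$ and abbreviate $\hat v_j=\hat v^i_{0,j}$. Let $l$ and $l'$ be the first and last refresh of UAV $i$ in $(k,k']$, with $l=l'=k'$ if there is none. Set
\[
\Omega=TU_0H+G_0(k,l')+G_0(l',k'),\qquad \Xi_i=\Gamma_i(k,l)^++\Gamma_i(l,k')+\Omega .
\]
Then
\begin{equation}\label{eq:tri}
\|\hat v_k-\hat v_{k'}\|+\|\hat v_{k'}-v_{0,k'}\|\le\|\hat v_k-v_{0,k}\|+\Omega+2C_0(U_0+\bar\nu_k+\nu^*).
\end{equation}
Without a refresh this is the triangle inequality. With one, compare $\hat v_{k'}=\hat v_{l'}$ with $v_{0,l'}$ by Lemma~\ref{le:vel}(iii).

\emph{Step 1: very large noise.} By \eqref{eq:x} and \eqref{eq:tri}, we always have
\[
Y_{k'}\le Y_k-\bar\nu_k+W,\qquad W=C\sum_{k\le j<k'}(1+\nu_j).
\]
By independence and Jensen's inequality, $\E e^{\lambda W}\le e^{C\lambda H}$ for $0\le\lambda\le2\Lambda$. If $\bar\nu_k>H^2$, then $\E[e^{\lambda(Y_{k'}-Y_k)}\mid\F_k]\le e^{\lambda(CH-H^2)}$. This gives \eqref{eq:drift} for large $H$, because $\Psi_{U'}(\lambda)\ge-U\lambda$. If $\bar\nu_k\le H^2$, the event $\{\nu^*>H^2\}$ contributes at most $e^{CH}\Pb(\nu^*>H^2)^{1/2}$ to this expectation. For large $H$ that is below $e^{TH\Psi_{U'}(\lambda)}$.

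\emph{Step 2: a pathwise bound.} Suppose $\bar\nu_k,\nu^*\le H^2$. On $[k,k']$, the changes of $x_{i,j}$ and $v_{0,j}$ and the norms of $\eta_{i,j}$ are at most $CH^3$. Also $\hat v_j=\hat v_k$ for $k\le j<l$, and $\|\hat v_j-\hat v_{k'}\|\le CH^3$ for $l\le j\le k'$. Apply Lemma~\ref{le:chase} with $K=H^4$, on $[k,l]$ with $\xi=\hat v_k$ and on $[l,k']$ with $\xi=\hat v_{k'}$:
\begin{align*}
\langle x_{i,l}-\hat v_k\rangle&\le\langle x_{i,k}-\hat v_k\rangle+\Gamma_i(k,l)^++1,\\
\langle x_{i,k'}-\hat v_{k'}\rangle&\le\max\big\{\langle x_{i,l}-\hat v_k\rangle+\|\hat v_k-\hat v_{k'}\|+\Gamma_i(l,k')+1,\ R\big\}.
\end{align*}
Without a refresh, only the first line is needed. With a refresh, $\|\hat v_{k'}-v_{0,k'}\|\le CH^3$. In both cases \eqref{eq:tri} yields
\[
Y^i_{k'}\le\max\big\{Y^i_k+\Xi_i+2C_0\bar\nu_k+C(1+\nu^*),\ R+CH^3\big\}.
\]
Since $\Xi_i\ge-TUH$, it follows for large $H$ that
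\begin{equation}\label{eq:path}
Y_{k'}\le\max(Y_k,B_0)+\max_i\Xi_i+C(1+\nu^*).
\end{equation}

\emph{Step 3: expectation.} A centered planar Gaussian $Z$ with covariance at most $sI$ satisfies $\E e^{\lambda\|Z\|}\le(1+\lambda\sqrt{2\pi s})e^{s\lambda^2/2}$, by integrating the Rayleigh density. For fixed values of $l$ and $l'$, the four Gaussian sums in $\Xi_i$ are independent. By Lemma~\ref{le:vel}(ii) and Assumption~\ref{as:occ},
\[
\Pb(l=k+t\mid\F_k\vee\mathcal W)\le Ce^{-\gamma Tt}.
\]
Write $\varphi=U'\lambda-s_1\lambda^2/2$ and sum over the values of $l$ and $l'$. For $0\le\lambda\le2\Lambda$,
\[
\E[e^{\lambda\Xi_i}\mid\F_k]\le CH^3e^{TH(U_0\lambda+s_0\lambda^2/2)}\sum_{t=1}^He^{-\gamma Tt}(1+e^{-Tt\varphi})e^{-T(H-t)\varphi}\le CH^4e^{TH\Psi_{U'}(\lambda)}.
\]
The last step holds because $\gamma t+(H-t)\varphi$ and $\gamma t+H\varphi$ are both at least $H\min(\gamma,\varphi)$.

Choose $\vartheta\in(1,2)$ with $\Psi_{U'}(\vartheta\lambda)/\vartheta\le\Psi_{U'}(\lambda)+\epsilon/2$ on $[0,\Lambda]$. Each fixed exponential moment of $\nu^*$ is $O(H)$. By H\"older's inequality,
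\[
\E\big[e^{\lambda(\max_i\Xi_i+C(1+\nu^*))}\mid\F_k\big]\le CH^5e^{TH(\Psi_{U'}(\lambda)+\epsilon/2)}.
\]
Together with \eqref{eq:path} and Step 1, this proves \eqref{eq:drift} for large $H$.
\end{proof}

\begin{lemma}\label{le:sums}
In Lemma~\ref{le:drift}, suppose $\varrho\triangleq e^{TH(\Psi_{U'}(\Lambda)+\epsilon)}<1$. Let $V_k=e^{\Lambda Y_k}$, $\bar V_l=\sup_{k\ge l}\E V_k$ and $J=\{l,\dots,l+\ell-1\}$. The following hold, with constants that depend on $L$ only through $K_0$.
\begin{enumerate}
\item[(i)] $\bar V_l\le C+C_{\rm in}\varrho^{l/H}$, where only $C_{\rm in}$ depends on the initial state.
\item[(ii)] For $D>0$ and $r\ge0$, with only $C_D$ depending on $D$,
\[
\Pb\Big(\sum_{k\in J}\min(Y_k,D)>C\ell+r\Big)\le C\bar V_l\,e^{-r/C_D}.
\]
\item[(iii)] If $c>0$ and $c^2<-4\int_0^\Lambda(\Psi_{U'}+\epsilon)\,d\lambda$, there is $B>0$ such that, for all $l,\ell$ and $r\ge\ell$,
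\[
\Pb\Big(T\sum_{k\in J}Y_k\one\{Y_k>B\}>r\Big)\le C\bar V_l\,e^{-c\sqrt r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
With $K_1=e^{\Lambda B_0}$, \eqref{eq:drift} gives $\E[V_{k+H}\mid\F_k]\le\varrho V_k+K_1$. Iteration proves (i).

For (ii), let $D'=\max(1,\Lambda D)$, so that $\Lambda\min(Y_k,D)\le\min(V_k,D')$. Using $1+x\le e^x$ and $V/(V+D')\ge\min(V,D')/(2D')$, we obtain
\[
\E[V_{k+H}+D'\mid\F_k]\le(V_k+D')\exp\Big\{\frac{K_1}{D'}-\frac{1-\varrho}{2D'}\min(V_k,D')\Big\}.
\]
Iterating along one residue class $J'$ of $J$ modulo $H$ gives
\[
\E\exp\Big\{\frac{1-\varrho}{2D'}\sum_{k\in J'}\min(V_k,D')\Big\}\le2\bar V_l\,e^{K_1\ell/D'}.
\]
Markov's inequality and a union bound over the classes prove (ii), with $2HK_1/(\Lambda(1-\varrho))$ as the coefficient of $\ell$.

For (iii), choose $c<c_1<c_2$, with $c_2$ still satisfying the hypothesis. The event in (iii) implies $TH\sum_{k\in J'}Y_k\one\{Y_k>B\}>r$ for some class $J'$, so it suffices to treat one class. Let $\hat Y_0,\hat Y_1,\dots$ be the values of $Y$ along it, continued beyond $J$. Start a cycle at index $0$, and a new one at each later index with $\hat Y_m\le B_0$. Let $A_h$ be $TH$ times the sum of $\hat Y_m$ over cycle $h\ge0$.

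Condition on the past at the start of a cycle, and renumber that start as $0$. Apply \eqref{eq:drift} backwards with $\lambda=\Lambda/t,\,2\Lambda/t,\dots,(t-1)\Lambda/t$. This gives
\begin{align*}
\E\Big[e^{\frac\Lambda t\sum_{m<t}\hat Y_m}\one\{\hat Y_1,\dots,\hat Y_{t-1}>B_0\}\Big]
&\le e^{\Lambda\max(\hat Y_0,B_0)}\exp\Big\{TH\sum_{j=1}^{t-1}\big(\Psi_{U'}(j\Lambda/t)+\epsilon\big)\Big\}\\
&\le Ce^{\Lambda\hat Y_0}\exp\Big\{\frac{THt}{\Lambda}\int_0^\Lambda(\Psi_{U'}+\epsilon)\,d\lambda\Big\},
\end{align*}
since $\Psi_{U'}$ is Lipschitz on $[0,\Lambda]$. In particular, cycles are almost surely finite. A cycle of length $t$ satisfies
\[
c_2\sqrt{A_h}\le\frac{\Lambda A_h}{THt}+\frac{c_2^2THt}{4\Lambda}.
\]
Summing over $t$ gives a convergent geometric series. Hence $\E e^{c_2\sqrt{A_0}}\le C\bar V_l$. For $h\ge1$ the cycle starts at or below $B_0$, so the conditional expectation $\E_h$ at its start satisfies $\E_he^{c_2\sqrt{A_h}}\le C$.

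The class sum is at most $\sum_{h<\ell}A_h\one\{A_h>THB\}$. Since $\ell\le r$,
\[
\Pb(\max_{h<\ell}A_h>r)\le C\bar V_l\,re^{-c_2\sqrt r}\le C\bar V_l\,e^{-c\sqrt r}.
\]
Put $A_h'=A_h\one\{THB<A_h\le r\}$ and $\theta=c_1/\sqrt r$. Then $\theta A'_h\le c_1\sqrt{A_h}$, so $\E e^{\theta A_0'}\le C\bar V_l$. For $h\ge1$, the inequality $e^x\le1+xe^x$ gives
\[
\E_he^{\theta A'_h}\le1+\theta\delta_B,\qquad\delta_B=C\sup_{x>THB}xe^{-(c_2-c_1)\sqrt x}.
\]
Consequently
\[
\Pb\Big(\sum_{h<\ell}A'_h>r\Big)\le C\bar V_l\,e^{-\theta r+\theta\delta_B\ell}\le C\bar V_l\,e^{-c_1(1-\delta_B)\sqrt r}.
\]
As $\delta_B\to0$ for $B\to\infty$, a large $B$ proves (iii).
\end{proof}

\subsection{Error Tails for a Maneuvering Target}

\begin{theorem}\label{th:tail}
Under Assumptions~\ref{as:graph}--\ref{as:margin}, there is $L_0$ such that the law \eqref{eq:law} with any fixed $L\ge L_0$ has the following property. For all $0<c<c^*$ and $0<\lambda<\lambda^*$, there is $C$ with
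\[
\Pb(E_{p,k}>r)\le Ce^{-c\sqrt r},\qquad\Pb(E_{v,k}>r)\le Ce^{-\lambda r}
\]
for every initial state, every target strategy, all $r\ge0$ and all $k\ge k_0$. The time $k_0$ depends on the initial state, but not on $r$ or the target strategy.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of $L_0$.} Apply Lemmas~\ref{le:drift} and \ref{le:sums} to form (B), with any fixed $\Lambda,\epsilon$ for which $\varrho<1$. This gives a process $Y'_k\ge\bar z_k$, with moments $\bar V_l'$ and constants independent of $L$. Let $C_1=T+3(2T+1)/(2\kappa)$. By Lemma~\ref{le:sums}(ii) and a Chernoff bound for $\sum\nu_k$, there is $C_2$, independent of $L$ and $D$, such that
\begin{equation}\label{eq:S2}
\Sigma_2\triangleq C_1\sum_{k\in J}\big(\min(\bar z_k,D)+\nu_k\big)-C_2\ell
\quad\text{satisfies}\quad\Pb(\Sigma_2>r)\le C\bar V'_l\,e^{-r/C_D}.
\end{equation}
Choose $L_0\ge n$ so that every $L\ge L_0$ satisfies
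\[
\kappa b\ge\rho,\qquad C_se^{-2\gamma TL}\le\tfrac13,\qquad b/4\ge10L(C_2+4).
\]
This is possible because $b=aL^2T^2$. A report requires a sighting, so $\Pb(\chi_m=1\mid\F_{t_m})\le1/3$ and $\E[e^{\chi_m-1/2}\mid\F_{t_m}]\le1$. For any run of consecutive epochs, therefore,
\begin{equation}\label{eq:chi}
\Pb\Big(\sum_m(\chi_m-\tfrac12)>r\Big)\le e^{-r}.
\end{equation}

\emph{Step 2: velocity.} Fix $c_1\in(c,c^*)$. Choose $\Lambda\in(\lambda,\lambda^*)$ and $\epsilon>0$ with $\Psi(\Lambda)+\epsilon<0$ and $c_1^2<-4\int_0^\Lambda(\Psi+\epsilon)$. Apply the lemmas to form (A), with $c_1$ in Lemma~\ref{le:sums}(iii), to obtain $Y_k$, $\bar V_l$ and $B$. Both $E_{v,k}$ and $\bar z_k$ are at most $Y_k+\bar v$. The velocity bound now follows from Lemma~\ref{le:sums}(i).

\emph{Step 3: position.} Take $D=\max\{B+\bar v,\ \kappa b/(2T)\}$. Then
\[
\bar z_k\le Y_k\one\{Y_k>B\}+\min(\bar z_k,D),\qquad
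\kappa b\,\one\{\zeta_m>\kappa b\}\le\sum_{k\in I_m}\big(2T\min(\bar z_k,D)+\nu_k\big).
\]
For $m'\le m$, let $J=I_{m'}\cup\dots\cup I_m$, with first step $l$ and length $\ell$. Put
\[
\Sigma_1=T\sum_{j\in J}Y_j\one\{Y_j>B\},\qquad\Sigma_3=\frac b2\sum_{h=m'}^m(\chi_h-\tfrac12).
\]
The choice of $L_0$ gives $\sum_{h=m'}^mX_h\le\Sigma_1+\Sigma_2+\Sigma_3-4\ell$. Iterating \eqref{eq:far} gives, for $k\in I_m$,
\[
E_{p,k}\le5b+\max_{0\le m'\le m}\Big\{M_0\one\{m'=0\}+\sum_{h=m'}^mX_h\Big\}.
\]
Let $k\ge M_0$, so that $M_0\le\ell$ when $m'=0$. Choose $\delta>0$ with $c_1\sqrt{1-2\delta}>c$. If $E_{p,k}>5b+r$, then for some $m'$,
\[
\Sigma_1>(1-2\delta)r+\ell\quad\text{or}\quad\Sigma_2>\delta r+\ell\quad\text{or}\quad\Sigma_3>\delta r+\ell .
\]
By Lemma~\ref{le:sums}(iii), \eqref{eq:S2} and \eqref{eq:chi}, these events have total probability at most $C(\bar V_l+\bar V'_l)\ell^{-2}e^{-c\sqrt r}$. Now sum over $m'$ and use Lemma~\ref{le:sums}(i). The part that depends on the initial state is the convolution of a geometric sequence with a summable one, so it tends to zero as $m\to\infty$. Thus $\Pb(E_{p,k}>5b+r)\le Ce^{-c\sqrt r}$ for $k\ge k_0$. Enlarging $C$ absorbs the shift $5b$.
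\end{proof}

\begin{remark}
By the Borel--Cantelli lemma, $\limsup_kE_{p,k}/(\ln k)^2\le(c^*)^{-2}$ almost surely.
\end{remark}

\subsection{Small Disturbances and Constant Velocity}

\begin{theorem}\label{th:small}
In the setting of Theorem~\ref{th:tail}, suppose that all actual noise covariances are at most $\sigma^2I$ and that $\|u_{0,k}\|\le\bar u\le U_0$. For every $\alpha\ge1$ there is $C$, independent of $\sigma$ and $\bar u$, such that
\[
\limsup_{k\to\infty}|E_{p,k}+E_{v,k}|_\alpha\le C(\sigma+\bar u).
\]
If $\sigma=\bar u=0$, then almost surely $E_{p,k}=E_{v,k}=0$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
\emph{Step 1: a scalar recursion.} Let nonnegative random variables satisfy $x_{k+1}\le(x_k-\mu_k)^++\xi_k$. Put $S_{k,h}=\mu_{k-h}+\dots+\mu_{k-1}$, with $S_{k,0}=0$. Suppose that $\limsup_k|x_k|_{2\alpha}<\infty$ and that $\limsup_k\Pb(x_{k-h}>S_{k,h})\le Ce^{-\sqrt h/C}$ for each $h$. We claim that
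\begin{equation}\label{eq:lind}
\limsup_k|x_k|_\alpha\le C\limsup_k|\xi_k|_{2\alpha}.
\end{equation}
Indeed, the recursion gives
\[
(x_{k-h}-S_{k,h})^+\le\xi_{k-h-1}\one\{x_{k-h}>S_{k,h}\}+(x_{k-h-1}-S_{k,h+1})^+ .
\]
Sum over $0\le h<h_0$, and apply the Cauchy--Schwarz inequality to each term and to the remainder. Letting $k\to\infty$ and then $h_0\to\infty$ proves \eqref{eq:lind}.

\emph{Step 2: velocity.} If the latest refresh of UAV $i$ was at step $k-t$, Lemma~\ref{le:vel}(iii) gives
\[
\|\hat v^i_{0,k}-v_{0,k}\|\le C\sum_{k-t-n-\tau\le j<k}(\bar u+\nu_j).
\]
This event has probability at most $Ce^{-\gamma Tt}$. The event of no refresh so far has probability at most $Ce^{-\gamma Tk}$, and on it the error is $\|v_{0,k}\|$, whose moment norms grow at most linearly. By the Cauchy--Schwarz inequality, $\limsup_k|\hat v^i_{0,k}-v_{0,k}|_\alpha\le C(\sigma+\bar u)$ for every $\alpha$.

Form (B), the identity $\|x-\pi_{TU}(x)\|=(\|x\|-TU)^+$ and the Lipschitz property of $\pi_{TU}$ give
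\begin{equation}\label{eq:z}
\|z_{i,k+1}\|\le(\|z_{i,k}\|-Ta)^++\|\hat v^i_{0,k}-v_{0,k}\|+C(\bar u+\bar\nu_k+\nu_k).
\end{equation}
Since $\|z_{i,k}\|\le Y_k'$, Lemma~\ref{le:sums}(i) supplies the hypotheses of Step 1. Hence $\limsup_m|\zeta_m|_\alpha\le C(\sigma+\bar u)$ for every $\alpha$.

\emph{Step 3: position.} Apply Step 1 to \eqref{eq:near}, with $x_m=M_m$ and $\mu_m=b(1-\chi_m)/2$. Its hypotheses follow from Theorem~\ref{th:tail} and from $\Pb(S_{m,h}<bh/8)\le e^{-h/4}$, which is \eqref{eq:chi}. The second part of \eqref{eq:near} then gives the stated bound.

Finally, let $\sigma=\bar u=0$. Every UAV has a refresh almost surely, and afterwards $\hat v^i_{0,k}=v_{0,k}$. By \eqref{eq:z}, $\zeta_m=0$ for all large $m$. Almost surely $\chi_m=0$ infinitely often, so \eqref{eq:near} brings $M_m$, and with it both errors, to zero in finitely many epochs.
\end{proof}

\subsection{Optimality of the Exponents}

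A \emph{controller} now means any rule that computes inputs of norm at most $U$ from all past measurements and visibility sets of the whole team.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:noise} and \ref{as:margin} hold, with $T\,\mathrm{Cov}(\omega_{0,k})=s_0I$, $T\,\mathrm{Cov}(\omega_{i,k})=s_1I$ for $i\ge1$, and $s_1\le s_0$. Suppose that $(\mathcal S_k)$ is exogenous, that is, unaffected by the inputs and independent of the noise. Suppose also that, for some $c_s>0$ and all $l,t$,
\begin{equation}\label{eq:black}
\Pb(\mathcal S_l=\dots=\mathcal S_{l+t-1}=\emptyset)\ge c_se^{-\gamma Tt}.
\end{equation}
Let $c>c^*$ and $\lambda>\lambda^*$. For all sufficiently large $r$, every controller and every initial state,
\[
\liminf_{k\to\infty}\sup_{u_0}\Pb(E_{p,k}>r)\ge e^{-c\sqrt r},\qquad
\liminf_{k\to\infty}\sup_{u_0}\Pb(E_{v,k}>r)\ge e^{-\lambda r},
\]
where $u_0$ ranges over deterministic sequences bounded by $U_0$.
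\end{theorem}

\begin{proof}
\emph{Step 1: two identities.} Let $\varphi(x)=Ux-s_1x^2/2$ and $\lambda_\infty=2(U-U_0)/(s_0+s_1)$. Then $\lambda^*\le\lambda_\infty$ and $s_1\lambda_\infty\le U$, so $\varphi$ increases on $[0,\lambda_\infty]$. Let $\lambda_1$ be the largest $x\in[0,\lambda^*]$ with $\varphi(x)\le\gamma$. The minimum in \eqref{eq:Psi} equals $\varphi$ on $[0,\lambda_1]$ and $\gamma$ on $(\lambda_1,\lambda^*]$. Put
\[
P=\frac{(c^*)^2}4,\qquad m_1=\frac{U_0(\lambda^*)^2-U\lambda_1^2}{2},\qquad m_2=\frac{s_0(\lambda^*)^3+s_1\lambda_1^3}{3}.
\]
Direct integration gives $P=\gamma(\lambda^*-\lambda_1)-m_1-m_2/2$. Integration by parts gives $P=\int_0^{\lambda^*}x\Psi'(x)\,dx$. Therefore
\begin{equation}\label{eq:id}
m_1+m_2=P,\qquad\gamma(\lambda^*-\lambda_1)+m_2/2=2P .
\end{equation}

\emph{Step 2: position.} Let $N=\sqrt{r/P}$, $t=\lceil N\lambda^*/T\rceil$, $t'=\lceil N\lambda_1/T\rceil$ and $h=t-t'$. For $k\ge t$, put $l=k-t$ and let $\mathcal B$ be the event that $\mathcal S_j=\emptyset$ for $l\le j<l+h$. Let the target apply zero input before step $l$. Considering first coordinates only,
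\[
p_{10,k}=Z+T^2\sum_{j=l+h}^{k-1}(k-1-j)(u_{1,j}+\omega_{1,j})-T^2\sum_{j=l}^{k-1}(k-1-j)(u_{0,j}+\omega_{0,j}),
\]
where $Z=p_{1,l+h}+t'Tv_{1,l+h}-p_{0,l}-tTv_{0,l}$. The noise terms in the two sums form a centered Gaussian $G$ with variance $N^3m_2(1+o(1))$ as $r\to\infty$.

On $\mathcal B$, no measurement taken before step $l+h$ depends on the target's input or noise from step $l$ onwards. So the pair $(\one_{\mathcal B},Z\one_{\mathcal B})$ is unaffected by that input and is independent of $G$. Choose a sign $\varsigma$ with $\Pb(\mathcal B,\ \varsigma Z\ge0)\ge\Pb(\mathcal B)/2$. Let the target apply $-\varsigma U_0[1,0]^\top$ from step $l$. Since $\|u_{1,j}\|\le U$, on this event
\[
E_{p,k}\ge\varsigma p_{10,k}-\rho\ge N^2m_1+\varsigma G-O(N).
\]
By \eqref{eq:id}, the right side exceeds $r=N^2P$ once $\varsigma G>N^2m_2+O(N)$. The Gaussian tail, \eqref{eq:black} and \eqref{eq:id} now give
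\[
\ln\Pb(E_{p,k}>r)\ge-N\gamma(\lambda^*-\lambda_1)-Nm_2/2-o(N)=-(c^*+o(1))\sqrt r,
\]
uniformly in $k\ge t$, the controller and the initial state.

\emph{Step 3: velocity.} Repeat Step 2 for $v_{1,k}-v_{0,k}$, with $t=\lceil N/T\rceil$ and $Z=v_{1,l+h}-v_{0,l}$.

If $\lambda_1<\lambda^*$, take $h=t$ and define $N$ by $r=N(U_0+s_0\lambda^*)$. The noise has variance $Ns_0+O(1)$ and must exceed $Ns_0\lambda^*+O(1)$. The log-probability is at least $-N(\gamma+s_0(\lambda^*)^2/2)-o(N)$. This equals $-(\lambda^*+o(1))r$, because $\Psi(\lambda^*)=0$.

If $\lambda_1=\lambda^*$, then $\lambda^*=\lambda_\infty$. Take $h=0$ and $r=N(U-U_0)$. The noise has variance $N(s_0+s_1)+O(1)$ and must exceed $2r+O(1)$. The log-probability is again at least $-(\lambda^*+o(1))r$.
\end{proof}

\begin{corollary}\label{cor}
When the hypotheses of Theorems~\ref{th:tail} and \ref{th:conv} both hold, $c^*$ and $\lambda^*$ are the optimal worst-case exponents, and the single law \eqref{eq:law} attains both. Let
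\[
\lambda_\infty=\frac{2(U-U_0)}{s_0+s_1},\qquad
c_\infty=\sqrt{\frac83}\,\frac{(U-U_0)^{3/2}}{s_0+s_1},\qquad
\gamma_c=U_0\lambda_\infty+\frac{s_0}2\lambda_\infty^2 .
\]
If $\gamma\ge\gamma_c$, then $(c^*,\lambda^*)=(c_\infty,\lambda_\infty)$. If $\gamma<\gamma_c$, both exponents are strictly smaller.
\end{corollary}

\begin{proof}
The first claim combines the two theorems. The function $\varphi$ increases on $[0,\lambda_\infty]$, and $\varphi(\lambda_\infty)=\gamma_c$. If $\gamma\ge\gamma_c$, then $\Psi(x)=-(U-U_0)x+(s_0+s_1)x^2/2$ on this interval, and \eqref{eq:cstar} gives $c_\infty$. Otherwise $\Psi$ is at least this quadratic everywhere and strictly larger near $\lambda_\infty$.
\end{proof}

\section{EXAMPLES}\label{s:ex}

1) \emph{Uninterrupted Visibility:} Suppose some UAV sees the target at every step, in any state-dependent manner. Among $n+1$ consecutive steps one UAV sees it twice, so Assumption~\ref{as:occ} holds with $\tau=n$ for every $\gamma$. For large $\gamma$, Theorem~\ref{th:tail} gives the exponents $c_\infty$ and $\lambda_\infty$. They are optimal for the isotropic covariances of Theorem~\ref{th:conv}. Indeed, its proof then has $\lambda_1=\lambda^*$ and $h=0$, and uses neither the hypotheses on $(\mathcal S_k)$ nor $s_1\le s_0$.

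2) \emph{Random Occlusion:} Let $\mathcal S_k$ be redrawn independently and exogenously every second step, and be empty with probability $e^{-2\gamma T}$. Then Assumption~\ref{as:occ} with $\tau=1$ and \eqref{eq:black} hold with the same $\gamma$, as Corollary~\ref{cor} requires.

Suppose instead that $\mathcal S_k$ is redrawn at every step and is empty with probability $e^{-\gamma T}$. A run of $\tau\ge n$ steps without a report contains at most $n$ sightings, so it has probability at most $\tau^ne^{-\gamma T(\tau-n)}$. Thus Assumption~\ref{as:occ} holds with any rate below $\gamma$ once $\tau$ is large. Since $c^*$ is continuous in $\gamma$, it is the supremum of the achievable exponents under the noise hypotheses of Theorem~\ref{th:conv}.

3) \emph{Numerical Values:} The simulation parameters of \cite{liu24} give $U\approx1.7$, $U_0=0.1$, $s_0=0.004$ and $s_1=10^{-4}$ in SI units. The formulas yield $c_\infty\approx806$ and $\gamma_c\approx1.3\times10^3\,\mathrm s^{-1}$. For $\gamma=1\,\mathrm s^{-1}$ they yield $\lambda^*\approx8.5$ and $c^*\approx4.1$. With these parameters, total occlusions lasting about a second dominate the error tail. These numbers are evaluations of the formulas, not simulation results.

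\section{CONCLUSION}\label{s:con}

For the model of \cite{liu24} with assigned slots, an acceleration margin and exponentially short outages, we constructed a distributed scheme with explicit tail exponents for the complete closed loop. Its ultimate error is linear in the disturbances and vanishes in finite time without them. Under the noise and occlusion hypotheses of Theorem~\ref{th:conv}, both exponents are optimal. The results concern the new scheme, not the original estimators and controller of \cite{liu24}. The epoch length and the prefactors have not been optimized and may be large, and collision avoidance is not treated. The exact exponent under random occlusion remains open for general anisotropic noise and for UAVs noisier than the target.

\end{document}
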